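# A FIXED-POINT PROOF OF THE PATH THEOREM FOR THE MODIFIED PENALTY EMBEDDING OF LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Allende, Guddat and Nowack embed the linear complementarity problem (LCP) in a family P(t), t ∈ [0,1], with strictly convex objective. Their main theorem says that, under assumptions (A1)–(A4), a path of stationary points leads from the starting point to a solution. We show that the printed statement is true but vacuous: (A4), Jongen–Jonker–Twilt regularity on the closed interval, contradicts (A1). We give a short proof of a non-vacuous version that assumes no such regularity. Suppose that their starting condition (A2) and constraint qualification (A3) hold, and that the centre of the compactifying ball is strictly feasible for P(0). Then a piecewise C² path, stationary for t < 1, leads to a solution of the (LCP). The proof uses Brouwer's theorem, basic facts on semialgebraic sets and an elementary argument about quadratic functions. Examples show that the condition on the centre cannot be omitted and that the last point need not be stationary.

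**Key words:** Linear complementarity problem, penalty embedding, path of stationary points, Mangasarian–Fromovitz constraint qualification, Brouwer's theorem, semialgebraic sets.

## 1. INTRODUCTION

For an n×n matrix B and q ∈ ℝⁿ, put

$$g(x)=(Bx+q,\;x)\in\mathbb R^{2n},\qquad h(x)=x^T(Bx+q),\qquad G=(g,h),\qquad K=\mathbb R^{2n}_+\times\{0\}.$$

The linear complementarity problem is

(LCP) Find a point of $M^L:=\{x\mid G(x)\in K\}$.

Allende, Guddat and Nowack (2002), cited below as AGN, introduce slack variables $u=(w,z,v)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$. Write $y=(x,u)$. Fix a symmetric matrix A, a number p > 0, vectors $x_0,c\in\mathbb R^n$, and $u_i=(w_i,z_i,v_i)$ for i = 0,1,2. With $y_0=(x_0,u_0)$ and $y_c=(c,u_2)$, their embedding is

$$P(t):\qquad \min\{f(y)\mid y\in M(t)\},\qquad M(t)=\{y\in D\mid C_t(y)\in K\},\qquad t\in[0,1],$$

where

$$f(y)=\tfrac12(x-x_0)^TA(x-x_0)+\|u-u_0\|^2,\qquad C_t(y)=tG(x)+(1-t)(u-u_1),$$

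$$D=\{y\mid \|y-y_c\|^2\le p\}.$$

AGN centre the ball at $x_0$ in some formulas and at $x_1$ in others, and c stands for either choice. The z-term of f is taken from their formula (4.1). Let $E=\{x\mid\|x-c\|^2\le p\}$. Their first assumption, with their standing requirement $p>p_0$, reads

**(A1)** $M^L$ meets the interior of E.

They also use a starting condition (A2) and a constraint qualification (A3), both recalled in Section 3, and

**(A4)** P(t) is Jongen–Jonker–Twilt (JJT) regular with respect to [0,1].

Their main result, Corollary 3.5 of AGN, is the following.

**(S)** *If A is positive definite and (A1)–(A4) hold, then a PC²-path of stationary points joins $(y_0,0)$ to a point $(y^*,1)$.*

The x-part of any point of M(1) solves the (LCP), so such a path produces a solution.

AGN deduce (S) from a general path theorem, which they attribute to Gfrerer et al. (1985). That theorem rests on the five-type classification of Jongen et al. (1986) and on the Mangasarian–Fromovitz constraint qualification (MFCQ); see also Kojima and Hirabayashi (1984). To verify the MFCQ, AGN refer to vectors constructed for an embedding with two separate balls. Allende et al. (2004) treat a related embedding, again under JJT-regularity, and assume the MFCQ outright.

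We use none of these results to construct the path. The statement (S) itself follows in a few lines, because (A1) and (A4) are incompatible (Theorem 4.1). The real task is therefore to obtain the path without (A4). We do this in Corollary 3.4, where (A4) is replaced by an explicit condition (A5) on the centre of D. This condition is automatic if D is centred at the starting point. Corollary 3.4 differs from (S) in two ways: it assumes (A5), and it does not assert that the last point is stationary. Examples show that both changes are needed once (A4) is dropped.

The topological step is the theorem of Browder (1960). Its use in complementarity theory goes back to Eaves (1971), and Herings (2000) combines it with semialgebraic sets to obtain paths in game theory. Its derivation from Brouwer's theorem follows the idea of Solan and Solan (2021). Varying the multiplier of a ball constraint, as we do in Theorem 3.3, is familiar from trust-region methods (Moré and Sorensen (1983)). The failure of constraint qualifications at complementarity constraints, which underlies Theorem 4.1, is well known (Scheel and Scholtes (2000)).

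Section 2 collects the background, and Section 3 constructs the path. Section 4 proves (S) as printed and examines the assumptions. Section 5 contains the examples.

## 2. THEORETICAL BACKGROUND

The polar cone of K is $K^\circ=\mathbb R^{2n}_-\times\mathbb R$. For y ∈ D consider the Fritz John system

$$\alpha\nabla f(y)+C_t'(y)^Tm+\sigma(y-y_c)=0,\qquad \sigma\ge0,\qquad \sigma\,(p-\|y-y_c\|^2)=0,\tag{2.1}$$

$$C_t(y)\in K,\qquad m\in K^\circ,\qquad m^TC_t(y)=0,\tag{2.2}$$

where the prime denotes the Jacobian. The point y is *stationary* for P(t) if this system has a solution with α > 0. In its standard dual form, the MFCQ at y ∈ M(t) says that there is no solution with α = 0 and m ≠ 0.

A *PC²-path* is a continuous path that is C² on each of finitely many closed intervals covering its domain. The parameter t need not be monotone along it.

We use two standard facts (Bochnak et al. (1998), Chapters 2 and 8).

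- A semialgebraic set has finitely many connected components. Any two points of one component are joined within it by a continuous semialgebraic path.
- Such a path is analytic except at finitely many points, where it has one-sided convergent Puiseux expansions. Power substitutions in the parameter therefore make it a PC²-path.

**Theorem 2.1** (Browder's theorem, semialgebraic case). *Let X be a compact convex semialgebraic set, and let $(\zeta,t)\mapsto\Phi_t(\zeta)$ be a continuous semialgebraic map from X×[0,1] to X. Suppose that $\Phi_0$ has exactly one fixed point $\zeta_0$. Then*

$$Z=\{(\zeta,t)\mid\Phi_t(\zeta)=\zeta\}$$

*contains a PC²-path that starts at $(\zeta_0,0)$ and has t = 1 exactly at its last point.*

**Proof:** Let $Z_0$ be the component of Z containing $(\zeta_0,0)$. Since Z has finitely many components, $Z_0$ and $Z\setminus Z_0$ are compact. Choose a continuous $\tau:X\times[0,1]\to[0,1]$ equal to 1 on $Z_0$ and to 0 on $Z\setminus Z_0$.

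By Brouwer's theorem, the map $(\zeta,t)\mapsto(\Phi_t(\zeta),\tau(\zeta,t))$ has a fixed point, and this point lies in Z. If it lay outside $Z_0$, it would have t = 0 and so would equal $(\zeta_0,0)\in Z_0$. Hence it lies in $Z_0$ and has t = 1. Join $(\zeta_0,0)$ to it within $Z_0$, and stop when t first equals 1. □

The following notions are needed only in Section 4. A feasible point is a *generalized critical point* if the gradients of the objective and of the active constraints are linearly dependent. JJT-regularity with respect to [0,1] means that every such point with t ∈ [0,1] is of one of the Types 1–5 of Jongen et al. (1986). We use only two properties of these types. At a point of Type 1 the active constraint gradients are linearly independent, and the points of Types 2–5 form a discrete set.

## 3. PROPERTIES OF THE EMBEDDING

The starting point is chosen so that

**(A2)** $w_0>w_1$, $z_0>z_1$, $v_0=v_1$, and $y_0$ lies in the interior of D.

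The equation $v_0=v_1$ is implicit in AGN, since it is needed for $y_0\in M(0)$.

**Theorem 3.1.** *Let A be positive definite and let (A2) hold. Suppose that the MFCQ holds on M(t) for all t ∈ [0,1). Then a PC²-path joins $(y_0,0)$ to a point $(y^*,1)$ with $y^*\in M(1)$, and all its points before the last are stationary.*

**Proof:** Let $W=\{m\in K^\circ\mid\|m\|\le1\}$, and let Π denote the nearest-point projection. Define a continuous semialgebraic self-map of D×W by

$$\Phi_t(y,m)=\Big(\Pi_D\big(y-(1-\|m\|)\nabla f(y)-C_t'(y)^Tm\big),\ \ \Pi_W\big(m+C_t(y)\big)\Big).$$

The pair (y,m) is a fixed point exactly when (2.1) holds with $\alpha=1-\|m\|$ for some σ, and m maximizes the linear form $\langle\,\cdot\,,C_t(y)\rangle$ on W. In particular $m^TC_t(y)\ge0$ at every fixed point.

*The start.* By (A2), $(y_0,0)$ is a fixed point of $\Phi_0$. For any fixed point of $\Phi_0$, multiplying (2.1) by $y_0-y$ gives

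$$\alpha\nabla f(y)^T(y_0-y)+\big[m^TC_0(y_0)-m^TC_0(y)\big]+\sigma(y-y_c)^T(y_0-y)=0.$$

All three terms are nonpositive, so all vanish. Since $y_0$ is interior to D, the third gives σ = 0. If α were 0, the u-part of (2.1) would give m = 0, contradicting $\|m\|=1$. So α > 0, the first term gives $y=y_0$, and (2.1) then gives m = 0.

Theorem 2.1 now provides a path of fixed points that starts at $(y_0,0)$ and has t = 1 exactly at its last point.

*The path.* At a fixed point with t < 1 we claim that

$$\|m\|<1\iff C_t(y)\in K.\tag{3.1}$$

If $\|m\|<1$, then m maximizes the linear form on the whole cone $K^\circ$, and this is (2.2). Conversely, if $C_t(y)\in K$, then $m^TC_t(y)\le0$. So (2.2) holds, and the MFCQ excludes $\|m\|=1$.

The left side of (3.1) is an open condition and the right side is a closed one. Both hold at the start, so both hold along the path before its last point. There α > 0 and (2.2) holds, so y is stationary. The last point is feasible by continuity. □

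It remains to verify the MFCQ.

**Definition 3.2** (AGN). The *Modified Enlarged MFCQ* holds if, for every $x\in E\setminus M^L$, we have $\nabla h(x)\ne0$ and there is an η ∈ ℝⁿ such that

a) $h(x)+\nabla h(x)^T\eta=0$;

b) $g_j(x)+\nabla g_j^T\eta>0$ whenever $g_j(x)\le0$;

c) $(x-c)^T\eta<0$ if x lies on the boundary of E.

We assume

**(A3)** The Modified Enlarged MFCQ holds.

**(A5)** $w_2>w_1$, $z_2>z_1$, $v_2=v_1$.

Condition (A5) says that the centre of D is strictly feasible for P(0). It follows from (A2) when $u_2=u_0$.

**Theorem 3.3.** *Under (A3) and (A5), the MFCQ holds on M(t) for all t ∈ [0,1).*

**Proof:** Suppose that (2.1) and (2.2) hold with t < 1, α = 0 and $m=(m_1,\dots,m_{2n},m_*)\neq0$.

*Step 1: a quadratic function with a positive critical value.* The u-part of (2.1) is $(1-t)m+\sigma(u-u_2)=0$, so σ > 0. Scale (m,σ) so that σ = 1−t, and put s = t/(1−t). Then $m=u_2-u$ and

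$$sG'(x)^Tm+x-c=0,\qquad \|x-c\|^2+\|m\|^2=p.\tag{3.2}$$

Let $I_0=\{j\le 2n\mid m_j<0\}$. We have $C_t(y)/(1-t)=sG(x)+(u_2-u_1)-m$, so (2.2) and (A5) give

$$s\,g_j(x)<m_j<0\quad(j\in I_0),\qquad s\,h(x)=m_*.$$

As m ≠ 0, it follows that s > 0. Put $\lambda=sm_*$, and $\kappa_j=sm_j/g_j(x)>0$ for $j\in I_0$. For $I\subseteq I_0$ and ρ ∈ [0,1] define the quadratic function

$$F_{I,\rho}(\xi)=2\lambda h(\xi)+\sum_{j\in I}\kappa_jg_j(\xi)^2+\rho\,(\|\xi-c\|^2-p).$$

By (3.2), x is a critical point of $F_{I_0,1}$, with value

$$\gamma=m_*^2+\sum_{j\in I_0}m_j\big(s\,g_j(x)-m_j\big)>0.$$

*Step 2: making the last term vanish.* Call (I,ρ,ξ) *admissible* if

$$\xi\in E,\qquad g_j(\xi)\le0\ \ (j\in I),\qquad \nabla F_{I,\rho}(\xi)=0,\qquad F_{I,\rho}(\xi)\ge\gamma.$$

The triple $(I_0,1,x)$ is admissible. Choose an admissible triple with |I| minimal and then, by compactness, with ρ minimal for this I. Every admissible triple with this I has $g_j(\xi)<0$ for all j ∈ I, because an index with $g_j(\xi)=0$ could be deleted.

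Suppose that ρ > 0 and ξ is interior to E. If the Hessian of $F_{I,\rho}$ were nonsingular, the critical point would depend smoothly on ρ, and the critical value would have derivative $\|\xi-c\|^2-p<0$. A slightly smaller ρ would then be admissible, contrary to our choice.

So the Hessian has a nonzero kernel vector. Move ξ in that direction until it reaches the boundary of E. The gradient and the value of $F_{I,\rho}$ do not change. No $g_j$ with j ∈ I reaches zero on the way, since the first such point would give an admissible triple with $g_j=0$.

We thus have an admissible triple in which ρ = 0 or ξ lies on the boundary of E.

*Step 3: the contradiction.* For this triple,

$$2\lambda h(\xi)+\sum_{j\in I}\kappa_jg_j(\xi)^2\ge\gamma>0,$$

so $\xi\notin M^L$. Take the vector η that (A3) provides at ξ. By a), b) and c),

$$0=\tfrac12\nabla F_{I,\rho}(\xi)^T\eta\le-\lambda h(\xi)-\sum_{j\in I}\kappa_jg_j(\xi)^2\le-\gamma/2<0.\qquad\square$$

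Theorems 3.1 and 3.3 together give the path.

**Corollary 3.4.** *Let A be positive definite and let (A2), (A3) and (A5) hold. Then a PC²-path joins $(y_0,0)$ to a point $(y^*,1)$, all its points before the last are stationary, and the x-part of $y^*$ solves the (LCP).* □

**Remark 3.5.** The proof uses neither the condition $\nabla h\neq0$ nor the strictness of the inequalities for η in b) and c). Under (A1), the resulting weaker form of (A3) holds for every skew-symmetric B. Indeed, h is then linear, and one can take $\eta=\hat x-x$ with $\hat x\in M^L\cap E$.

## 4. JUSTIFICATION OF THE ASSUMPTIONS

We first explain why (A4) has to be given up. Let N be the constant Jacobian of g, and put $\nu(x)=(x,Bx+q)$. For $x\in M^L$,

$$\nabla h(x)=N^T\nu(x),\qquad \nu(x)\ge0,\qquad \nu_j(x)g_j(x)=0\ \text{ for all } j.\tag{4.1}$$

**Theorem 4.1.** *If (A1) holds, then (A4) fails. In particular, (S) is true as printed.*

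**Proof:** Let $\hat x\in M^L$ be interior to E. For all u near $u_2$, the point $(\hat x,u)$ lies in M(1). By (4.1), the gradients of its active constraints are linearly dependent. So it is a generalized critical point that is not of Type 1. These points fill a ball of dimension 2n+1, whereas the points of Types 2–5 form a discrete set. □

One might hope to dispense with (A5) by taking p very large. This gives only another vacuous statement. The next theorem is not used in the proofs above.

**Theorem 4.2.** *Fix B, q and c, and suppose that $M^L\neq\emptyset$. Then (A3) fails for all sufficiently large p.*

**Proof:** It suffices to find $x\notin M^L$, λ = ±1 and μ ≥ 0 such that $L_\mu=\lambda h-\mu^Tg$ satisfies

$$\nabla L_\mu(x)=0,\qquad L_\mu(x)\ge0,\qquad \mu_jg_j(x)\le0\ \text{ for all } j.\tag{4.2}$$

Indeed, suppose that x ∈ E and (A3) holds. Then $\nabla h(x)\ne0$ forces μ ≠ 0, and a), b) give $L_\mu(x)+\nabla L_\mu(x)^T\eta<0$, contradicting (4.2). Put $H=B+B^T$.

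*Case 1: some k ≠ 0 has Hk = 0 and Nk ≥ 0.* Take $\hat x\in M^L$, λ = 1, $\mu=\nu(\hat x)$ and $x=\hat x-\tau k$ with τ > 0. Then (4.2) follows from (4.1). Since k ≥ 0, we have $x\notin M^L$ for large τ.

*Case 2: there is no such k.* Stiemke's lemma says that a subspace meeting the nonnegative orthant only at 0 is orthogonal to a strictly positive vector. Applied to N(ker H), it gives $\omega=(\omega',\omega'')>0$ with $N^T\omega\in\operatorname{range}H$.

We have H ≠ 0. Otherwise $B^T\omega'+\omega''=0$, and multiplying by $\omega'$ gives $\omega'^T\omega''=0$, which is impossible. Since $N^T$ is onto, the nonempty set $\{d\mid Hd=N^T\omega\text{ for some }\omega>0\}$ is open. We can therefore choose d and ω > 0 with $Hd=N^T\omega$ and $d^THd\ne0$.

Put $\lambda=-\operatorname{sign}(d^THd)$ and $\mu^0=\tau\omega+\lambda(0,q)$. Then λτd is a critical point of $L_{\mu^0}$, with value $\tfrac12\tau^2|d^THd|+O(\tau)$. Fix τ so large that this value and $\mu^0$ are positive.

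On the polytope $\{\mu\mid 0\le\mu\le\mu^0,\ N^T\mu-\lambda q\in\operatorname{range}H\}$, the function $L_\mu$ has the critical point $x(\mu)=H^+(\lambda N^T\mu-q)$, where $H^+$ is the pseudoinverse. At points of this polytope, the polynomial $\mu\mapsto L_\mu(x(\mu))$ has gradient $-g(x(\mu))$. Let μ maximize it over the polytope. The constraints are linear, so the Karush–Kuhn–Tucker conditions hold. They give k ∈ ker H with $g_j(x(\mu)+k)\le0$ whenever $\mu_j>0$.

Thus $x=x(\mu)+k$ satisfies (4.2), with $L_\mu(x)>0$. Since $L_\mu\le0$ on $M^L$, we have $x\notin M^L$. □

## 5. ILLUSTRATIVE EXAMPLES

In both examples A is the identity, $u_1=0$, $v_0=0$, and all entries of $w_0,z_0,w_2,z_2$ equal 1.

**Example 5.1** ((A5) cannot be omitted). Let n = 1, B = 1, q = 2, $c=x_0=3$ and p = 10. Then $h(x)=x^2+2x$, $M^L=\{0\}$, and E ⊂ (−1,∞) has 0 in its interior.

For x ∈ E∖{0} we have $h'(x)>0$. The number $\eta=-h(x)/h'(x)$ has the sign of −x and satisfies $x+\eta=x^2/(2x+2)>0$. So (A1) and (A3) hold. If $v_2=0$, all assumptions of Corollary 3.4 are met.

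If $v_2=3$, then (A1)–(A3) still hold, but (A5) does not. A point of M(1/2) would have $v=-h(x)$, and hence

$$10\ge(x-3)^2+(h(x)+3)^2\ge(x-3)^2+6h(x)+9=7x^2+6x+18>16.$$

So M(1/2) is empty and there is no path. This also shows that Theorem 3.1(ii) of AGN and, by our Theorem 3.1, their Theorem 3.4 need an additional hypothesis.

The argument survives small perturbations of A, $x_0$, c and the $u_i$. Hence no condition that holds on a dense set of these parameters can replace (A5).

**Example 5.2** (the last point need not be stationary). Let n = 2, let B be the identity, and take q = (0,10), $c=x_0=(1,0)$, p = 4 and $v_2=0$. Then $M^L=\{0\}$, and (A1), (A2) and (A5) hold.

For $x=(\xi_1,\xi_2)\in E\setminus\{0\}$ we have $\|x\|\le3$ and $2\xi_2+10\ge6$, so $\nabla h(x)\ne0$. For small δ > 0, the point

$$x'=\Big(\delta,\ \frac{\|x\|^2-2\xi_1\delta}{2\xi_2+10}\Big)$$

is positive and interior to E, and $\eta=x'-x$ satisfies a), b) and c). So (A3) holds and Corollary 3.4 applies.

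Every point of M(1) has x = 0. There the left side of the first equation of (2.1) is at most −α. Hence P(1) has no stationary point at all, and the path reaches the solution only as a limit of stationary points.
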